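# A Dvoretzky–Kiefer–Wolfowitz Inequality for Worst-Case ROC Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case ROC curve describes what an algorithm can guarantee when its data may shift within a Wasserstein ball. Wang (2026) uses it to decide when an algorithm should replace a human, and proves that its estimate converges uniformly under complexity and smoothness conditions. We prove a finite-sample inequality that requires neither. For every score, distribution and continuous transport cost, the within-class error of a worst-case rate estimated from $N$ cases exceeds $t$ with probability at most $C(1+\log R)e^{-2Nt^2}$. The bound is uniform over all thresholds and over an interval of radii whose endpoints have ratio $R$, and $C$ is universal. It is sharp up to the value of $C$, and Massart's constant $2$ fails even for one radius. For logistic scores, the curve converges uniformly at the root-$n$ rate on interior intervals under every distribution. We also give explicit confidence bounds and a replacement rule whose regret has no persistent loss from the choice of threshold.

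Keywords: Distributionally robust optimization, ROC curve, empirical process, confidence band, human-algorithm comparison.
JEL Classification: C12, C14, C44

## 1 Introduction

A hospital that hands a doctor's decisions to an algorithm must fix a threshold before it sees the future cases. Feng et al. (2025) recommend replacement when the data show that some threshold beats the doctor in both the false positive rate (FPR) and the true positive rate (TPR). Wang (2026) makes this comparison robust to distribution shift. The data may be moved at an average cost no greater than a given budget, and each threshold is judged by its least favorable FPR and TPR. These rates trace out a worst-case receiver operating characteristic (ROC) curve.

The statistical basis of that approach is Theorem 1 of Wang (2026), which says that the estimated rates and curve have uniform error $O_p(n^{-1/2})$. The theorem concerns one budget, a continuous score, the Euclidean cost and a compact interior range of thresholds. It assumes a polynomial covering bound for two classes of dual functions. It also assumes differentiable worst-case rates, with the derivative of the FPR bounded away from zero. These conditions are verified for logistic scores whose index has a continuous positive density in each class.

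We show that the worst-case rates can be estimated without any of these conditions, and about as accurately as an ordinary distribution function. Their within-class error satisfies the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with its optimal exponent and a universal constant. The result covers all thresholds and all measurable scores, including neural networks and random forests. The difficulty is that the ranking of cases by distance to a decision region changes with the threshold, so the rates are not functionals of a single distribution function.

We also determine the cost of examining many budgets. If the largest is $R$ times the smallest, the tail probability is multiplied by a factor of order exactly $1+\log R$. The resulting iterated logarithm in the error cannot be avoided by any estimator.

The inequality places the estimated curve in a narrow band around the true curve. A bound on the vertical error also requires that the true curve not be too steep. For a class of scores that includes the logistic score, we show that a positive budget makes the curve Lipschitz whatever the distribution of the data. Finally, we construct a replacement rule with a finite-sample guarantee. Its regret bound omits the threshold term in Theorem 4 of Wang (2026), which need not vanish in large samples.

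The closest finite-sample results are those of Xu et al. (2026) and Calafiore (2026). They bound the worst-case failure probability of one model or decision, simultaneously over all budgets, through a confidence band for the distribution of the distance to failure. An ROC curve requires simultaneity over thresholds as well. Our lower bound shows that distribution-free accuracy over all budgets is then impossible. Lee and Raginsky (2018) treat classes of losses, using an entropy integral in the supremum norm that is infinite for a continuum of threshold rules.

Our dual representation is that of Blanchet and Murthy (2019); see also Ho-Nguyen and Wright (2023). The tail argument follows the strategy of Talagrand (1994), who divides a class into small pieces and estimates each precisely. It uses exponential tilting to recover the factor missing from Hoeffding's inequality (Talagrand, 1995). The main new step is a counting argument. It shows that the nearly optimal dual functions of nearly maximal variance occupy, in order of magnitude, no more pieces than the half-lines of the classical problem.

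Section 2 defines the worst-case curve. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Error rates under distribution shift

### 2.1 Setup

A case consists of data $X$ in a Polish space $\mathcal X$ and a label $Y\in\{0,1\}$. Let $P$ be its distribution, with $p_y=P(Y=y)>0$, and let $P^y$ be the distribution of $X$ given $Y=y$. The score $m:\mathcal X\to[0,1]$ is a fixed Borel function; if it was fitted, we condition on an independent training sample. At threshold $c$, a case is declared positive when $m(X)>c$. We write $\mathrm{FPR}_Q(c)$ and $\mathrm{TPR}_Q(c)$ for the resulting rates under a distribution $Q$, and $\mu f$ for $\int f\,d\mu$.

The validation sample contains $n$ independent draws from $P$. Let $N_y$ be the number with label $y$, let $\widehat p_y=N_y/n$, and let $\widehat P$ and $\widehat P^y$ be the empirical distributions. The estimated rate of an absent class is set to zero.

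### 2.2 The worst-case ROC curve

Let $\kappa:\mathcal X^2\to[0,\infty)$ be a continuous cost with $\kappa(x,x)=0$. Any positive power of the metric is allowed. For a budget $\varepsilon>0$, the set $\mathcal B_\varepsilon(P)$ consists of the distributions of $(X',Y)$ such that, on some probability space, $(X,Y)\sim P$ and $\mathbb E\kappa(X,X')\le\varepsilon$.

**Definition 1** (Worst-case rates and curve; Wang, 2026). *Put*
$$
\overline\alpha_\varepsilon(c;P)=\sup_{Q\in\mathcal B_\varepsilon(P)}\mathrm{FPR}_Q(c),\qquad
\underline\beta_\varepsilon(c;P)=\inf_{Q\in\mathcal B_\varepsilon(P)}\mathrm{TPR}_Q(c),
$$
$$
g_\varepsilon(\alpha)=\sup\{\underline\beta_\varepsilon(c;P):c\in[0,1],\ \overline\alpha_\varepsilon(c;P)\le\alpha\},
$$
*with $g_\varepsilon(\alpha)=0$ for $\alpha<0$. The estimate $\widehat g_\varepsilon$ uses $\widehat P$ in place of $P$.*

The costs of turning a case into a false positive and into a false negative are
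$$
D^0_c(x)=\inf_{m(x')>c}\kappa(x,x'),\qquad D^1_c(x)=\inf_{m(x')\le c}\kappa(x,x'),
$$
where $\inf\emptyset=\infty$. Both are monotone in $c$. For measurable $D:\mathcal X\to[0,\infty]$ and $r>0$, define
$$
f_{\lambda,D}=(1-\lambda D)_+,\qquad V(D,r;\mu)=\inf_{\lambda>0}\{\lambda r+\mu f_{\lambda,D}\}. \tag{2.1}
$$
The next result is known in essence. We include its short proof to cover the present generality.

**Proposition 1** (Dual representation). *For every $c$ and $\varepsilon>0$,*
$$
\overline\alpha_\varepsilon(c;P)=V(D_c^0,\varepsilon/p_0;P^0),\qquad
1-\underline\beta_\varepsilon(c;P)=V(D_c^1,\varepsilon/p_1;P^1).
$$
*The infimum in (2.1) may be restricted to $\lambda\le1/r$. For $r\le r'$,*
$$
0\le V(D,r';\mu)-V(D,r;\mu)\le1-r/r'. \tag{2.2}
$$

## 3 Statistical theory

We begin with upper bounds, then show that they are sharp, and finally apply them to replacement. Throughout, $C$ and $c_*$ are positive universal constants that may change between occurrences.

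### 3.1 Estimating the worst-case ROC curve

Fix an interval of budgets $\mathcal E=[\varepsilon_l,\varepsilon_u]\subset(0,\infty)$ and put $R=\varepsilon_u/\varepsilon_l$. A single budget corresponds to $R=1$. With all suprema taken over $c\in[0,1]$ and $\varepsilon\in\mathcal E$, let
$$
e_0=\sup|\overline\alpha_\varepsilon(c;\widehat P)-\overline\alpha_\varepsilon(c;P)|,\qquad
e_1=\sup|\underline\beta_\varepsilon(c;\widehat P)-\underline\beta_\varepsilon(c;P)|,
$$
$$
Z_y=\sup\bigl|V(D^y_c,\varepsilon/p_y;\widehat P^y)-V(D^y_c,\varepsilon/p_y;P^y)\bigr|,\qquad
\omega_y=\frac{|\widehat p_y-p_y|}{\max\{\widehat p_y,p_y\}}.
$$
We call $Z_y$ the within-class error. It is the whole error of a planner who knows the class shares. The binomial term $\omega_y$ accounts for estimating them.

**Theorem 1** (Distribution-free uniform convergence). *For every score, cost and distribution as in Section 2, the following hold on samples containing both classes.*

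*(i) For $y=0,1$ and every $t>0$,*
$$
\mathbb P(Z_y>t\mid N_y)\le C(1+\log R)\,e^{-2N_yt^2}. \tag{3.1}
$$
*Moreover, $|e_y-Z_y|\le\omega_y$.*

*(ii) For all $\alpha\in[0,1]$ and $\varepsilon\in\mathcal E$,*
$$
g_\varepsilon(\alpha-e_0)-e_1\le\widehat g_\varepsilon(\alpha)\le g_\varepsilon(\alpha+e_0)+e_1. \tag{3.2}
$$
*Consequently, $\int_0^1|\widehat g_\varepsilon-g_\varepsilon|\le2e_0+e_1$. If $g_\varepsilon$ is $L_g$-Lipschitz within distance $e_0$ of an interval $I$, then $\sup_I|\widehat g_\varepsilon-g_\varepsilon|\le L_ge_0+e_1$.*

Part (i) gives $e_0+e_1=O_p(n^{-1/2})$, which is Theorem 1(i) of Wang (2026) without its complexity, smoothness, continuity or moment conditions. The bound does not deteriorate as a single budget tends to zero. The passage to the curve in part (ii) is Wang's. The smoothness condition in that paper makes $g_\varepsilon$ Lipschitz near the FPR interval considered, so the whole of that theorem is a special case.

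Our proof does not give a useful numerical value of $C$. A simpler argument gives explicit constants at the price of a factor $\log N_y$ in front of the exponential.

**Proposition 2** (Explicit confidence bounds). *For $N_y\ge1$ and $t>0$,*
$$
\mathbb P(Z_y>t+1/N_y\mid N_y)\le2e\{1+\log(N_yR)\}\,e^{-2N_yt^2}.
$$
*Hence, for $\gamma\in(0,1)$, with probability at least $1-\gamma$ we have $e_y\le b_y$ for both classes, where*
$$
b_y=\sqrt{\frac{\log[8e\{1+\log(N_yR)\}/\gamma]}{2N_y}}+\frac1{N_y}+\sqrt{\frac{2\log(4/\gamma)}{N_y}}
$$
*and $b_y=\infty$ if $N_y=0$.*

The Lipschitz property in Theorem 1(ii) can follow from the score alone.

**Proposition 3** (Regularity without densities). *Let $\mathcal X=\mathbb R^d$ and $\kappa(x,x')=\|x-x'\|_2$. Suppose that $m=\sigma\circ s$, where $\sigma:\mathbb R\to(0,1)$ is an increasing bijection and $s$ is 1-Lipschitz. Suppose also that there is $\chi<\infty$ such that, from every point and for every $u>0$, a move of length at most $\chi u$ can lower $s$ by at least $u$. Then, for every $P$, the curve $g_\varepsilon$ is Lipschitz on each compact interval $I\subset(0,1)$, uniformly in $\varepsilon\in\mathcal E$. In particular,*
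$$
\sup_{\varepsilon\in\mathcal E}\sup_{\alpha\in I}|\widehat g_\varepsilon(\alpha)-g_\varepsilon(\alpha)|=O_p(n^{-1/2}).
$$

Every nonconstant logistic score qualifies, with $\chi=1$. After rescaling, so does every Lipschitz index that increases along some fixed direction at a rate bounded away from zero. The data may be discrete or heavy-tailed. The next example adapts one that Wang (2026) gives for pointwise budgets. It shows that the vertical error cannot be controlled for all scores.

**Example 1** (A curve with a jump). *On $\mathbb R$ with cost $|x-x'|$, let $m(x)$ be $1/4$ for $x\le0$ and $3/4$ otherwise. Let both classes have probability $1/2$ and be uniform on $\{-1,1\}$, and take $\varepsilon=1/8$. The only nonconstant rule has worst-case rates $(3/4,1/4)$. Its estimated FPR exceeds $3/4$ with probability tending to $1/2$. On that event $\widehat g_\varepsilon(3/4)=0$, although $g_\varepsilon(3/4)=1/4$.*

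### 3.2 Lower bounds

Take $\mathcal X=\mathbb R$ and $\kappa(x,x')=|x-x'|$. Define
$$
\pi(z,R)=\sup\ \liminf_{N_0\to\infty}\mathbb P(\sqrt{N_0}\,Z_0>z\mid N_0),
$$
where the supremum is over step-function scores and finitely supported $P^0$. By rescaling the line, this quantity depends on $p_0$ and $\mathcal E$ only through $R$.

**Theorem 2** (Sharpness).

*(i) For all $z>0$ and $R\ge1$, $\ \pi(z,R)\ge c_*\min\{1,(1+\log R)e^{-2z^2}\}$.*

*(ii) $\liminf_{z\to\infty}e^{2z^2}\pi(z,1)\ge4$.*

*(iii) For every $R$ there is a step-function score with the following property. For any estimator of $(c,\varepsilon)\mapsto\overline\alpha_\varepsilon(c;P)$ based on $N_0$ draws from $P^0$, with $p_0$ known, there is a finitely supported $P^0$ under which its uniform error is at least*
$$
c_*\min\Bigl\{1,\sqrt{\log(2+\log R)/N_0}\Bigr\}
$$
*with probability at least $1/4$.*

By part (i), neither the exponent nor the factor $1+\log R$ in (3.1) can be improved. By part (ii), $C$ must be at least 4, whereas 2 suffices for an ordinary distribution function (Massart, 1990). Part (iii) matches the rate implied by (3.1), so the empirical estimator is minimax rate optimal in the sample size and the range of budgets jointly.

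### 3.3 Replacement and welfare

There are $J$ doctors. Doctor $j$ has FPR $\alpha_j$ and TPR $\beta_j$, which, as in Wang (2026), are unaffected by the shift. The doctor's history consists of independent, identically distributed cases, $n_{yj}$ of them in class $y$, and gives empirical rates $\widehat\alpha_j$ and $\widehat\beta_j$. Put
$$
u_{yj}=b_y+\sqrt{\log(4J/\gamma)/(2n_{yj})}.
$$

**Definition 2** (Replacement at the lowest certified threshold). *Let $\widehat c_j$ be the smallest $c$ with $\overline\alpha_\varepsilon(c;\widehat P)\le\widehat\alpha_j-u_{0j}$. Replace doctor $j$, using $\widehat c_j$, if this threshold exists and $\underline\beta_\varepsilon(\widehat c_j;\widehat P)\ge\widehat\beta_j+u_{1j}$. Otherwise retain the doctor.*

Wang (2026, Appendix A.4) also considers confidence bounds, taking them as given, and selects the threshold by posterior probability. Definition 2 instead maximizes the TPR under an empirical FPR constraint, as in Neyman–Pearson classification (Scott and Nowak, 2005). It does not use the costs of the two errors.

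Let $A_j(Q)$ and $B_j(Q)$ be the FPR and TPR under $Q$ of whoever, doctor or algorithm, is assigned position $j$. Let $g_Q(\alpha)=\sup\{\mathrm{TPR}_Q(c):\mathrm{FPR}_Q(c)\le\alpha\}$. For welfare weights $\phi,\eta\ge0$, define
$$
\mathrm{Regret}(\varepsilon,Q)=\frac1J\sum_{j=1}^J\Bigl[\phi\max\{\beta_j,g_Q(\alpha_j)\}-\eta\alpha_j-\phi B_j(Q)+\eta A_j(Q)\Bigr].
$$
This is the regret against Wang's matched-FPR benchmark whenever that benchmark is defined.

**Theorem 3** (Dominance and regret). *With probability at least $1-2\gamma$, simultaneously for all $\varepsilon\in\mathcal E$, $Q\in\mathcal B_\varepsilon(P)$ and $j$,*
$$
A_j(Q)\le\alpha_j,\qquad B_j(Q)\ge\max\{\beta_j,\ g_\varepsilon(\alpha_j-2u_{0j})-2u_{1j}\}. \tag{3.3}
$$
*On the same event, for all $\phi,\eta\ge0$,*
$$
\mathrm{Regret}(\varepsilon,Q)\le\frac\phi J\sum_{j=1}^J\min\bigl\{(g_Q(\alpha_j)-\beta_j)_+,\ g_Q(\alpha_j)-g_\varepsilon(\alpha_j-2u_{0j})+2u_{1j}\bigr\}. \tag{3.4}
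$$

On this event no replacement is harmful, even if the budget is chosen after seeing the data. Suppose that $g_\varepsilon$ is $L_g$-Lipschitz on the intervals $[\alpha_j-2u_{0j},\alpha_j]$, and put $\Delta=\max_j\{g_Q(\alpha_j)-g_\varepsilon(\alpha_j)\}$. Then
$$
\mathrm{Regret}(\varepsilon,Q)\le\phi\Delta+2\phi\max_j(L_gu_{0j}+u_{1j}).
$$
Only the price of robustness, $\phi\Delta$, remains as the samples grow. In Example 2 of Wang (2026), the posterior rule has limiting regret $0.3$ for every small budget, while $\phi\Delta=8\sqrt\varepsilon$.

## 4 Conclusion

Worst-case error rates obey a Dvoretzky–Kiefer–Wolfowitz inequality regardless of the complexity of the score. A range of budgets multiplies the tail probability by the logarithm of its ratio, and this cost is unavoidable. The results treat the score as fixed and the costs $D_c^y$ as exactly computed. We have not determined the best universal constant in (3.1), beyond showing that it is finite and at least 4.

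## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 1.* Letting $\lambda\downarrow0$ shows that $V\le1$, so multipliers above $1/r$ are not needed. The inequality $\lambda r+\mu f\ge(r/r')(\lambda r'+\mu f)$ gives $V(D,r;\mu)\ge(r/r')V(D,r';\mu)$, and (2.2) follows.

Each rate involves one class, on which the entire budget can be spent. It therefore suffices to prove that, for a Borel set $S$ and $D(x)=\inf_{x'\in S}\kappa(x,x')$,
$$
\sup\{\mathbb P(X'\in S):X\sim\mu,\ \mathbb E\kappa(X,X')\le r\}=V(D,r;\mu).
$$
Both sides are zero if $S$ is empty. Otherwise $D$ is finite and upper semicontinuous. Integrating $\mathbb I_S(x')\le\lambda\kappa(x,x')+f_{\lambda,D}(x)$ shows that the left side is at most the right side.

For the converse, fix $0<r'<r$. If $\mu D\le r'$, put $u=1$. Otherwise choose $v>0$ and $\vartheta\in[0,1]$ so that $u=\mathbb I(D<v)+\vartheta\,\mathbb I(D=v)$ satisfies $\mu(uD)=r'$. Then $\mu u=r'/v+\mu f_{1/v,D}$. In both cases $\mu u\ge V(D,r';\mu)$.

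With probability $u(x)$, move $x$ to the first point of a countable dense subset of $S$ that costs less than $D(x)+r-r'$. This measurable plan costs at most $r$ and puts mass at least $\mu u$ in $S$. Let $r'\uparrow r$ and use (2.2). □

### A.2 Proofs for Section 3

**Estimating the worst-case ROC curve.** When studying one class, we condition on the labels and write $\mu$, $\mu_n$ and $n$ for $P^y$, $\widehat P^y$ and $N_y$.

By (2.2), the supremum defining $Z_y$ can be restricted to a countable dense set of budgets. For each budget, both the population and empirical values are monotone in $c$. We may therefore restrict $c$ to the rationals and the countably many jumps of the population value. Hence $Z_y$ is measurable, and by monotone convergence it suffices to prove tail bounds for finitely many thresholds. From now on, $D$ ranges over a *chain*: a finite family of functions that is totally ordered pointwise.

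For a triple $\tau=(\lambda,D,r)$, write $f_\tau=f_{\lambda,D}$ and define its optimality gap
$$
\Gamma_\tau=\lambda r+\mu f_\tau-V(D,r;\mu)\ge0.
$$
By (2.1),
$$
\mu f_{\lambda',D}\ge\mu f_\tau+r(\lambda-\lambda')-\Gamma_\tau\qquad\text{for every }\lambda'>0. \tag{A.1}
$$
For $f$ with values in $[0,1]$, define its variance deficit
$$
\delta(f)=\tfrac14-\mathrm{Var}_\mu f=(\mu f-\tfrac12)^2+\mu\{f(1-f)\}.
$$
If $f=f_{\lambda,D}$ and $\rho\ge1$, then $f-f_{\rho\lambda,D}=\min\{f,(\rho-1)(1-f)\}$. This minimum is at most the average of its arguments with weights $1-f$ and $f$. Its square is at most their product. Thus
$$
\mu(f-f_{\rho\lambda,D})\le\rho\,\delta(f),\qquad \mu(f-f_{\rho\lambda,D})^2\le(\rho-1)\,\delta(f). \tag{A.2}
$$
The diameter of a set of indices means the $L_2(\mu)$ diameter of the corresponding functions.

**Lemma 1** (Counting nearly optimal dual functions). *Let $k\ge1$ and $0<w\le h$. Let $T$ be a set of triples with $D$ in a chain, $\lambda\in(0,1]$, $r\in[1,2]$, $\delta(f_\tau)\le h$ and $\Gamma_\tau\le\min\{h,k\lambda\}$. Then $T$ can be partitioned into at most*
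$$
C(1+h^{-1/2})(h/w)^2\log(ekh/w)
$$
*sets of diameter at most $3\sqrt w$.*

*Proof.* Put $L=1+h^{-1/2}$. Assign $\tau$ to a box $(j,i)$. Its column is $i=\lfloor\mu f_\tau/h\rfloor$. Its row is $j=\lfloor\log_2(\lambda/h)\rfloor$ if $\lambda\ge h$, and $j=-1$ otherwise. Since $|\mu f_\tau-1/2|\le\sqrt h$, the columns lie among at most $2L$ consecutive integers. Every row satisfies $2^j\le L^2$.

*Step 1: an exclusion property.* Suppose that $(j,i)$ and $(j',i')$ are occupied, with $j'\ge0$ and $j\ge j'+2$. We claim that
$$
i'-i\le2^{j-j'+1}\qquad\text{or}\qquad i'-i\ge2^{j-2}. \tag{A.3}
$$
Take occupants $\tau=(\lambda,D,r)$ and $\tau'=(\lambda',D',r')$. Then $1\le\lambda/\lambda'\le2^{j-j'+1}$ and $\lambda-\lambda'\ge2^{j-1}h$. If $D\le D'$, (A.2) gives
$$
\mu f_\tau\ge\mu f_{\lambda,D'}\ge\mu f_{\tau'}-2^{j-j'+1}h,
$$
which implies the first alternative. If $D'\le D$, (A.1) gives
$$
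\mu f_{\tau'}\ge\mu f_{\lambda',D}\ge\mu f_\tau+(2^{j-1}-1)h,
$$
which implies the second.

*Step 2: at most $202L$ boxes are occupied.* Row $-1$ contains at most $2L$. Split the other rows into two blocks, according to whether $2^j\le L$. A nonempty block $j_1\le j\le j_2$ has $j_1\ge0$ and $2^{j_2-j_1}\le L$.

Within a block, call an occupied box $(j',i)$ *shadowed* if $(j,i)$ is occupied for some $j\in[j'+2,j_2]$. Each column has at most two occupied boxes that are not shadowed, giving at most $4L$ in all.

Fix a row $j'$. Take its leftmost shadowed box $(j',i)$ and a row $j$ that shadows it. By (A.3), the interval of columns $[i,i+2^{j-2})$ contains at most $2^{j-j'+2}$ occupied boxes of row $j'$. This is $2^{4-j'}$ times the length of the interval. Repeat with the leftmost shadowed box beyond the interval, until none remains.

The resulting intervals are disjoint, start within the range of columns, and have length at most $2^{j_2}$ each. Their total length is therefore at most $2L+2^{j_2}$. Hence the number of shadowed boxes in the block is at most
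$$
\sum_{j'\ge j_1}2^{4-j'}(2L+2^{j_2})\le96L.
$$
Each block thus has at most $100L$ occupied boxes.

*Step 3: subdividing a box.* Put $\lambda_0=w/(k+2)$. Round each $\lambda$ up to the nearest point $\bar\lambda$ of the grid $\{\lambda_0(1+w/h)^l:l\ge0\}$, and let $\bar f_\tau=f_{\bar\lambda,D}\le f_\tau$. If $\lambda\le\lambda_0$, (A.1) gives $\mu(f_\tau-\bar f_\tau)\le(k+2)\lambda_0=w$. Otherwise apply (A.2) with $\rho\le1+w/h$. In both cases,
$$
0\le\mu(f_\tau-\bar f_\tau)\le2h,\qquad \mu(f_\tau-\bar f_\tau)^2\le w.
$$
Group the triples by $(\bar\lambda,\lfloor\mu\bar f_\tau/w\rfloor)$. Within a group, the functions $\bar f_\tau$ are pointwise ordered and their means differ by at most $w$. They are therefore within $\sqrt w$ of each other, and the group has diameter at most $3\sqrt w$.

In one box, $\bar\lambda$ takes at most $C(h/w)\log(ekh/w)$ values and $\lfloor\mu\bar f_\tau/w\rfloor$ takes at most $3h/w+2$ values. Step 2 completes the count. □

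**Lemma 2** (The slack in Hoeffding's lemma). *There is a universal $c_0>0$ such that, for $f$ with values in $[0,1]$ and $0<\theta\le4$,*
$$
\Lambda_f(\theta):=\log\mu e^{\theta(f-\mu f)}\le\theta^2/8-c_0\theta^2\{\delta(f)+\theta^2\}.
$$

*Proof.* Let $\nu_s$ have density proportional to $e^{sf}$ with respect to $\mu$. Put $u(s)=\nu_sf-1/2$ and
$$
v(s)=\tfrac14-\mathrm{Var}_{\nu_s}f=u(s)^2+\nu_s\{f(1-f)\}.
$$
Then $\Lambda_f''=u'=1/4-v$. If $\bar v\le1/4$ is the average of $v$ on $[0,\theta/2]$, we have
$$
\theta^2/8-\Lambda_f(\theta)=\int_0^\theta(\theta-s)v(s)\,ds\ge\theta^2\bar v/4.
$$
On $[0,\theta/2]$ the density of $\nu_s$ is at least $e^{-2}$, so $\mu\{f(1-f)\}\le e^2\bar v$. On the same interval, $u(0)+s/4=u(s)+\int_0^sv$ and $\int_0^sv\le2\bar v$. Squaring and averaging gives
$$
\{u(0)+\theta/16\}^2+\theta^2/768\le2\bar v+8\bar v^2\le4\bar v.
$$
Hence $\delta(f)+\theta^2\le C\bar v$. □

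**Lemma 3** (A tail bound from partitions). *Let $0<t\le1$ and $z=\sqrt n\,t>1$. Let $(f_\tau)_{\tau\in T}$ be functions with values in $[0,1]$, with $|T|\le8n^3$, and let $b_\tau$ be real numbers. Suppose that, for some $H\ge1$ and every integer $j\ge0$, $T$ can be partitioned into at most $H64^j$ sets of diameter at most $2^{-j}/z$. Then*
$$
\mathbb P\{(\mu_n-\mu)f_\tau\ge t+b_\tau\text{ for some }\tau\}\le\frac{CH}{z}e^{-E},
$$
*where $E=2z^2+\min_\tau\{4ntb_\tau+8c_0z^2\delta(f_\tau)\}$.*

*Proof.* Put $\theta=4t$ and $L_\tau=\theta n(\mu_n-\mu)f_\tau-n\Lambda_{f_\tau}(\theta)$, so that $\mathbb Ee^{L_\tau}=1$. By Lemma 2, the event for $\tau$ implies
$$
L_\tau\ge E+8c_0z^2\delta(f_\tau)+c_0n\theta^4. \tag{A.4}
$$
If $t\ge n^{-1/5}$, Markov's inequality and a union bound give probability at most $8n^3\exp(-c_0n^{1/5})e^{-E}$. This suffices because $z\le\sqrt n$. Assume therefore that $t<n^{-1/5}$.

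*Step 1: a forest.* Let $K$ be the smallest integer with $64^K\ge8n^3$. Put $T_K=T$, and for $0\le j<K$ let $T_j$ contain one representative of each set in the $j$th partition. Link each node of $T_j$ to its representative in $T_{j-1}$. This link has length at most $2^{1-j}/z$.

We obtain a forest with roots in $T_0$. We call the elements of $T_K$ leaves and discard nodes with no leaf below them. Every leaf is within $2/z$ of its root. If the tree of root $o$ has $M_j(o)$ nodes at level $j$, then $\sum_oM_j(o)\le H64^j$.

*Step 2: a change of measure.* Fix a root $o$. Let $\nu$ have density proportional to $e^{\theta f_o}$ with respect to $\mu$. This density lies in $[e^{-4},e^4]$, and $e^{L_o}$ is the likelihood ratio of the sample. For a leaf $\tau$ of this tree, put $g_\tau=f_\tau-f_o$. Jensen's inequality gives
$$
\Lambda_{f_\tau}(\theta)-\Lambda_{f_o}(\theta)=\log\nu e^{\theta(g_\tau-\mu g_\tau)}\ge\theta(\nu-\mu)g_\tau,
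$$
so $L_\tau\le L_o+\theta n(\mu_n-\nu)g_\tau$.

Since $n\ge2$, we can split the sample into two parts of size at least $n/3$. For $l=1,2$, let $W_l$ be the maximum over the leaves of the sum of $g_\tau(X_i)-\nu g_\tau$ over part $l$. Put $E_o=E+8c_0z^2\min\delta(f_\tau)$, with the minimum over the same leaves. If (A.4) holds for one of them, then $L_o\ge E_o-2\theta W_l$ for some $l$.

Under $\nu$, condition on part $l$, which fixes $W_l$. Apply the Berry–Esseen theorem to the other part. The third absolute central moment of $f_o$ is at most its variance, and $\mathrm{Var}_\nu f_o\ge e^{-4}\sigma_o^2$, where $\sigma_o^2=\mathrm{Var}_\mu f_o$. Since $\theta\sqrt n=4z$ and $\sqrt n\ge z$, any interval of length one contains $L_o$ with conditional probability at most
$$
q_o=\min\{1,C/(z\sigma_o)\}.
$$
Summing over consecutive unit intervals gives
$$
\mathbb P(L_o\ge E_o-2\theta W_l)=\mathbb E_\nu\bigl[e^{-L_o}\,\mathbb I(L_o\ge E_o-2\theta W_l)\bigr]\le2q_oe^{-E_o}\,\mathbb E_\nu e^{2\theta W_l}. \tag{A.5}
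$$
Moreover, $q_oe^{-E_o}\le Ce^{-E}/z$. This is immediate if $\sigma_o\ge1/8$ or $z\le16$. Otherwise every leaf has standard deviation at most $1/8+2/z\le1/4$, and so $E_o\ge E+3c_0z^2/2$.

*Step 3: chaining.* We have $W_l\le\sum_{j=1}^KU_j$, where $U_j$ is the largest of the $\nu$-centered sums over part $l$ associated with the $M_j(o)$ links at level $j$. Put $a_j=j^{-3}/\sum_{i\le K}i^{-3}$ and $s_j=2\theta/a_j$. Then $s_j\le16n^{-1/5}K^3\le C$.

A centered variable $\xi$ with $|\xi|\le2$ satisfies $\mathbb Ee^{s\xi}\le\exp(s^2e^{2s}\mathbb E\xi^2/2)$ for $s\ge0$. Each link at level $j$ has variance at most $C4^{-j}/z^2$ under $\nu$. Hence
$$
\mathbb E_\nu e^{s_jU_j}\le M_j(o)\exp(C4^{-j}/a_j^2).
$$
By Hölder's inequality and $\sum_j4^{-j}/a_j\le C$,
$$
\mathbb E_\nu e^{2\theta W_l}\le\prod_j\bigl(\mathbb E_\nu e^{s_jU_j}\bigr)^{a_j}\le C\prod_jM_j(o)^{a_j}.
$$
A second application of Hölder's inequality gives
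$$
\sum_o\prod_jM_j(o)^{a_j}\le\prod_j(H64^j)^{a_j}\le CH,
$$
because $\sum_jja_j\le2$. Summing (A.5) over $o$ and $l$ proves the lemma. □

*Proof of Theorem 1.* The value $V$ is unchanged when $D$ and $r$ are multiplied by the same number. The range of budgets is covered by at most $2(1+\log R)$ intervals of ratio two. For (3.1), it therefore suffices to show that
$$
Z=\max_D\sup_{1\le r\le2}|V(D,r;\mu_n)-V(D,r;\mu)|
$$
satisfies $\mathbb P(Z>t)\le Ce^{-2z^2}$, where $z=\sqrt n\,t$. We may assume that $t\le1$ and $z>1$.

*Step 1: discretization.* Put $G=\lceil nt\rceil$, so that $z^2\le nt\le G\le\min\{n,2nt\}$. By (2.2), restricting $r$ to multiples of $1/G$ lowers $Z$ by at most $1/G$. For each such $r$, group the functions $D$ by $\lfloor GV(D,r;\mu)\rfloor$ and keep the smallest and largest of each group. By monotonicity, this loses at most another $1/G$.

Let $T$ consist of the retained pairs $(D,r)$, combined with all $\lambda\in\{1/G,2/G,\dots,1\}$. This set is nonrandom, and $|T|\le2G(G+1)^2\le8n^3$.

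Under any measure, rounding $\lambda$ up shows that the minimum of (2.1) over this grid exceeds $V$ by at most $2/G$. Fix a retained pair. If $\tau$ uses the grid minimizer under $\mu_n$, then
$$
V(D,r;\mu)-V(D,r;\mu_n)\le(\mu-\mu_n)f_\tau-\Gamma_\tau+2/G.
$$
If $\tau$ uses the grid minimizer under $\mu$, then $\Gamma_\tau\le2/G$ and
$$
V(D,r;\mu_n)-V(D,r;\mu)\le(\mu_n-\mu)f_\tau+\Gamma_\tau\le(\mu_n-\mu)f_\tau-\Gamma_\tau+4/G.
$$
Consequently,
$$
Z\le\max_{\tau\in T}\{|(\mu_n-\mu)f_\tau|-\Gamma_\tau\}+6/G.
$$

*Step 2: summation over layers.* For $k\ge1$, let $T^{(k)}$ contain the triples with
$$
k-1\le G\Gamma_\tau+z^2\delta(f_\tau)<k.
$$
Since $\lambda\ge1/G$ and $G\ge z^2$, Lemma 1 applies to $T^{(k)}$ with $h=k/z^2$. Taking $w=4^{-j}/(9z^2)$ verifies the partition condition of Lemma 3 with $H=Czk^3$.

Apply Lemma 3 to the functions $f_\tau$ and to the functions $1-f_\tau$, with $b_\tau=\Gamma_\tau-6/G$. Because $4ntb_\tau\ge2G\Gamma_\tau-24$, we obtain
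$$
\mathbb P(Z>t)\le Ce^{-2z^2}\sum_{k\ge1}k^3e^{-c_*(k-1)}\le Ce^{-2z^2}.
$$
This proves (3.1). By (2.2), changing the class budget from $\varepsilon/p_y$ to $\varepsilon/\widehat p_y$ changes $V$ by at most $\omega_y$. Hence $|e_y-Z_y|\le\omega_y$.

*Step 3: the curve.* A threshold admitted by $g_\varepsilon(\alpha-e_0)$ is admitted by $\widehat g_\varepsilon(\alpha)$, and a threshold admitted by the latter is admitted by $g_\varepsilon(\alpha+e_0)$. The two TPRs differ by at most $e_1$, which proves (3.2) and the Lipschitz statement. Since $g_\varepsilon$ is nondecreasing with values in $[0,1]$, the integral of $g_\varepsilon(\alpha+e_0)-g_\varepsilon(\alpha-e_0)$ is at most $2e_0$. This gives the integral bound. □

*Proof of Proposition 2.* We write the dual function as an integral of indicators, as do Xu et al. (2026) and Luong et al. (2026). We then use a convex comparison of the kind found in Panchenko (2003).

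Let $[r_l,r_u]=\mathcal E/p_y$. Restricting $1/\lambda$ to $[r_l,nr_u]$ raises $V$ by at most $1/n$ under any measure. Put $U(v)=\max_D|(\mu_n-\mu)\{D\le v\}|$. Since $f_{1/s,D}=s^{-1}\int_0^s\mathbb I(D\le v)\,dv$,
$$
Z_y\le\frac1n+U^*,\qquad U^*=\sup_{r_l\le s\le nr_u}\frac1s\int_0^sU(v)\,dv.
$$
For each $v$ the sets $\{D\le v\}$ are nested, so Massart's inequality gives $\mathbb P(U(v)>u)\le2e^{-2nu^2}$.

We may assume that $a=2nt^2-1\ge0$. The convex function $\Phi(u)=(2nu^2-a)_+$ satisfies $\Phi(t)=1$ and $\mathbb E\Phi(U(v))\le2e^{-a}$. By Jensen's inequality,
$$
\mathbb P(U^*>t)\le\mathbb E\Phi(U^*)\le\int_0^{nr_u}\frac{\mathbb E\Phi(U(v))}{\max\{v,r_l\}}\,dv\le2e^{-a}\{1+\log(nR)\}.
$$
This is the first claim. Each $Z_y$ thus exceeds the first two terms of $b_y$ with probability at most $\gamma/4$.

Now let $n$ denote the full sample size. By Chernoff's bound, the Bernoulli divergence $\mathrm{kl}(\widehat p_y,p_y)$, which is the same for both classes, exceeds $\log(4/\gamma)/n$ with probability at most $\gamma/2$. The inequality $\mathrm{kl}(a,b)\ge(a-b)^2/(2\max\{a,b\})$ gives $\omega_y^2\le2\,\mathrm{kl}(\widehat p_y,p_y)/\widehat p_y$. A union bound completes the proof. □

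*Proof of Proposition 3.* Write $I=[\alpha_l,\alpha_u]$ and $r_y=\varepsilon/p_y$. Let $A(a)$ and $B(a)$ be the worst-case FPR and TPR at $c=\sigma(a)$, and let $D_a$ be the distance to $\{s>a\}$.

*Step 1: the TPR falls slowly.* The distance to $\{s\le a\}$ exceeds the distance to $\{s\le a+u\}$ by at most $\chi u$. Since multipliers can be restricted to $\lambda\le1/r_1$,
$$
B(a+u)\ge B(a)-\chi u/r_1. \tag{A.6}
$$

*Step 2: the FPR falls quickly.* Choose a bounded Borel set $K$ with $P^0(K)>1-\min\{\alpha_l,1-\alpha_u\}/2$. Put
$$
b=\operatorname{diam}K+2r_0/\alpha_l,\qquad S=4b/(1-\alpha_u).
$$
Suppose that $A(a)\in I$. Taking $\lambda=\alpha_l/(2r_0)$ in (2.1) shows that $P^0(D_a<2r_0/\alpha_l)\ge\alpha_l/2$. This event meets $K$, so $D_a\le b$ on $K$. For $v\ge S$, the objective at $\lambda=1/v$ is therefore at least $P^0(K)-b/S>\alpha_u$. Hence the infimum is attained at some $v\in[r_0,S]$.

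Every point within distance $u$ of $\{s>a+u\}$ lies in $\{s>a\}$, so $D_a\le(D_{a+u}-u)_+$. It follows that $f_{1/(v+u),D_{a+u}}\le f_{1/v,D_a}$, and therefore
$$
A(a+u)\le A(a)-\frac{r_0}{v}+\frac{r_0}{v+u}\le A(a)-\frac{r_0u}{S(S+u)}. \tag{A.7}
$$

*Step 3: the curve.* Take $\alpha<\alpha'$ in $I$ and $a$ with $A(a)\le\alpha'$. Put $u=S^2(\alpha'-\alpha)/r_0$. If $A(a+u)>\alpha$, then $A$ stays in $I$ on $[a,a+u]$. Applying (A.7) on finer and finer subdivisions gives $A(a+u)\le A(a)-r_0u/S^2\le\alpha$, a contradiction. Thus $A(a+u)\le\alpha$.

The threshold $c=0$ is infeasible at level $\alpha'$, and $c=1$ has TPR zero. By (A.6), therefore,
$$
0\le g_\varepsilon(\alpha')-g_\varepsilon(\alpha)\le\frac{\chi S^2}{r_0r_1}(\alpha'-\alpha).
$$
The constant is bounded on $\mathcal E$. The rate follows from Theorem 1, using this bound on a slightly larger interval. □

**Lower bounds.** Let $\mathbb G$ be the centered Gaussian process with $\mathrm{Cov}(\mathbb Gf,\mathbb Gg)=\mathrm{Cov}_\mu(f,g)$.

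**Lemma 4** (Realizing a chain). *Let $\mu$ be a distribution on a finite set $\Omega$. Every chain of finite nonnegative functions on $\Omega$ can be realized as functions $D_c^0$ of a step-function score on $\mathbb R$, after embedding $\Omega$ in the line. Suppose also that $T$ is a finite set of triples from this chain, with budgets within a factor $R$ of each other, such that*
$$
\mu\{D\,\mathbb I(\lambda D<1)\}<r<\mu\{D\,\mathbb I(\lambda D\le1)\}. \tag{A.8}
$$
*Then $\pi(z,R)\ge\mathbb P(\max_T|\mathbb Gf_\tau|>z)$.*

*Proof.* Write the chain as $D_1\le\dots\le D_K\le H$, with $H$ a constant. Place points $x_\omega$, $\omega\in\Omega$, more than $2H+2$ apart. Put
$$
m(x_\omega+v)=\#\{k:D_k(\omega)\le v\}/K\qquad(0\le v\le H+1),
$$
and $m=0$ elsewhere. The distance from $x_\omega$ to $\{m>(k-1/2)/K\}$ is then $D_k(\omega)$.

Condition (A.8) says that the one-sided derivatives of the convex objective in (2.1) change sign at $\lambda$. It also holds under $\mu_n$ with probability tending to one. On that event, $V(D,r;\mu_n)-V(D,r;\mu)=(\mu_n-\mu)f_\tau$. Rescale the line so that all budgets lie in $\mathcal E/p_0$, and apply the multivariate central limit theorem. □

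*Proof of Theorem 2. Part (ii).* Let $\xi$, $U_1$ and $U_2$ be independent, with $\xi$ Bernoulli with mean $2/3$ and $U_1,U_2$ uniform on $\{1/M,\dots,1\}$. Fix $H>3$. For each multiple $u$ of $1/M$ in $[0,1/2)$, define
$$
D_{1,u}=\xi\{3+(H-3)\mathbb I(U_1>u)\},\qquad D_{2,u}=3\xi\,\mathbb I(U_2>u).
$$
Together these functions form a chain. Condition (A.8) holds with $r=1$, taking $\lambda=1/H$ for the first family and $\lambda=1/3$ for the second.

As $H\to\infty$, the dual functions become $1-\xi\,\mathbb I(U_l>u)$, $l=1,2$. Letting $M\to\infty$ as well, Lemma 4 gives
$$
\pi(z,1)\ge\mathbb P\Bigl(\max_{l=1,2}\ \sup_{1/3\le v\le2/3}|\mathbb B_l(v)|>z\Bigr),
$$
where $\mathbb B_1$ and $\mathbb B_2$ are jointly Gaussian Brownian bridges whose cross-covariances on this interval lie in $[0,2/9]$.

By the Borell–TIS inequality, a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$, has supremum above $z$ with probability at most $\exp\{-z^2/(2\sigma^2)+O(z)\}$. A bridge has variance at most $2/9$ outside $[1/3,2/3]$. By Kolmogorov's formula, each of the two suprema therefore exceeds $z$ with probability $(2+o(1))e^{-2z^2}$.

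If both exceed $z$, some process $\pm\mathbb B_1(v)\pm\mathbb B_2(v')$ exceeds $2z$. Its variance is at most $17/18$, so this event has probability $o(e^{-2z^2})$. This proves part (ii).

*Part (i).* By part (ii) and the monotonicity of $\pi$ in each argument, it suffices to consider $z\ge4$ and $R\ge2$. Put $M=\lceil z^2\rceil$, and fix an integer $1\le S\le M$. Let $\mu$ be uniform on $\{1,\dots,8M\}$. For $2M\le i\le5M$, define the chain
$$
D_i(\omega)=\begin{cases}1/M,&\omega\le i,\\ 2^l,&\omega=5M+l,\quad1\le l\le S,\\ 2^S,&\text{otherwise.}\end{cases}
$$
For $1\le j\le S$ and $|i+j-4M|\le\sqrt M$, use $D_i$ with $\lambda=2^{-j}$ and $r=(i/M+2^j-1)/(8M)$. These triples form a set $T$ with $|T|\ge S\sqrt M$. They satisfy (A.8). Since $3\le8Mr\le2^S+4$, their budgets lie within a factor $2^S$.

The dual function $f_{ij}$ is supported on $\{1,\dots,i\}\cup\{5M+1,\dots,5M+j-1\}$ and is at least $1/2$ there. Its $L_1(\mu)$ distance from the indicator of this set is at most $1/(2M)$. Hence $\delta(f_{ij})\le2/M$. As $M\ge16$, this gives $z^2/(2\mathrm{Var}f_{ij})\le2z^2+32$, and so
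$$
\mathbb P(\mathbb Gf_{ij}>z)\ge c_*z^{-1}e^{-2z^2}.
$$

Put $\ell=|i-i'|+|j-j'|$. The difference $g=f_{ij}-f_{i'j'}$ has absolute value at least $1/2$ on $\ell$ points and vanishes on a set of probability $1/4$. Thus $\mathrm{Var}\,g\ge\mu g^2/4\ge\ell/(128M)$. Since $\mathrm{Var}(f_{ij}+f_{i'j'})\le1-\mathrm{Var}\,g$ and $2z^2\ge M$,
$$
\mathbb P(\mathbb Gf_{ij}>z,\ \mathbb Gf_{i'j'}>z)\le z^{-1}e^{-2z^2-\ell/128}.
$$
The number of exceedances therefore has mean at least $c_*|T|z^{-1}e^{-2z^2}$ and second moment at most $C|T|z^{-1}e^{-2z^2}$. By the Cauchy–Schwarz inequality, it is positive with probability at least $c_*Se^{-2z^2}$.

Now take $K$ independent copies on the product space. Multiply the distances and budgets of copy $k=0,\dots,K-1$ by $(2^SM)^k$, and divide its multipliers by the same number. The union is again a chain, and its budgets lie within a factor $2^S(2^SM)^{K-1}$. The Gaussian limits of the copies are independent. Whenever this factor is at most $R$, Lemma 4 gives
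$$
\pi(z,R)\ge c_*\min\{1,KSe^{-2z^2}\}.
$$
If $R\le4^M$, take $K=1$ and $S=\min\{M,\lfloor\log_2R\rfloor\}$. Otherwise take $S=M$ and $K=\lfloor(\log_4R)/M\rfloor$. In both cases the factor is at most $R$ and $KS\ge c_*(1+\log R)$.

*Part (iii).* Put $K=1+\lfloor\log_2R\rfloor$. On $\{1,2\}^K$, use the chain $D_k(\omega)=2^k\omega_k$ and the budgets $r_k=2^k$, realized and rescaled as in Lemma 4. Then $V(D_k,r_k;\mu)=\{1+\mu(\omega_k=1)\}/2$.

Let $\mu^{(0)}$ be uniform. Let $\mu^{(k)}$ be the product measure that differs from it only in giving $\{\omega_k=1\}$ probability $1/2+a$, where
$$
a=\tfrac12\min\bigl\{1,\sqrt{\log(K+1)/N_0}\bigr\}.
$$
The $K$ likelihood ratios are independent under $\mu^{(0)}$. The uniform mixture of the $K$ alternative sample distributions therefore has chi-square divergence $\{(1+4a^2)^{N_0}-1\}/K\le1$ from the null, and total variation distance at most $1/2$. Every test thus errs with probability at least $1/4$ under one of the $K+1$ distributions.

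Consider the test that rejects when some estimated $V(D_k,r_k;\mu)$ exceeds $3/4+a/4$. It is correct whenever the uniform error is below $a/4$. Since $(K+1)^2\ge2+\log R$, the claim follows. □

**Replacement and welfare.**

*Proof of Theorem 3.* The estimated worst-case FPR is a supremum of lower semicontinuous functions of $c$, so it is lower semicontinuous. It vanishes at $c=1$. Hence $\widehat c_j$ exists whenever $\widehat\alpha_j\ge u_{0j}$.

By Proposition 2 and Hoeffding's inequality, with probability at least $1-2\gamma$,
$$
e_0+|\widehat\alpha_j-\alpha_j|\le u_{0j},\qquad e_1+|\widehat\beta_j-\beta_j|\le u_{1j}\qquad\text{for all }j.
$$
We work on this event. If doctor $j$ is replaced, the two inequalities in Definition 2 give $\overline\alpha_\varepsilon(\widehat c_j;P)\le\alpha_j$ and $\underline\beta_\varepsilon(\widehat c_j;P)\ge\beta_j$. Thus $A_j(Q)\le\alpha_j$ and $B_j(Q)\ge\beta_j$, whether or not the doctor is replaced.

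The remaining part of (3.3) is trivial if $\alpha_j<2u_{0j}$ or $u_{1j}=\infty$. Otherwise, every $c$ with $\overline\alpha_\varepsilon(c;P)\le\alpha_j-2u_{0j}$ satisfies the first inequality in Definition 2. Therefore $\widehat c_j$ exists and is at most $c$, and
$$
\underline\beta_\varepsilon(\widehat c_j;P)\ge g_\varepsilon(\alpha_j-2u_{0j}).
$$
This proves (3.3) for a replaced doctor. For a retained doctor, the second inequality in Definition 2 fails, so $\beta_j>\underline\beta_\varepsilon(\widehat c_j;P)-2u_{1j}$, and (3.3) follows again.

Finally, substitute (3.3) into the definition of regret. If $g_Q(\alpha_j)>\beta_j$, this gives the $j$th term of (3.4). Otherwise the doctor's contribution is nonpositive, while that term is zero because $g_\varepsilon\le g_Q$. □
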